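# The Price of Feasibility in Projection-free Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-free online algorithms reach the decision set only through linear optimization. Hazan and Minasyan obtained regret $T^{2/3}$ for smooth losses with $T$ linear optimizations by sampling from Follow-the-Perturbed-Leader, and asked whether this rate is tight. With Gaussian perturbations, their method depends on the dimension only through the Gaussian width $w$ of the set. Existing lower bounds for general randomized players need polynomially large width, so they leave room for regret $\mathrm{poly}(w)\sqrt T$.

We show that against an adaptive adversary the exponent $2/3$ is optimal, and that it is the price of playing exactly inside the set. For $4\sqrt{\log T}\le w\le T^{1/4}$, the minimax regret is $\tilde\Theta(w^{1/3}T^{2/3})$. If the player may leave the set and is also charged its total distance from it, the minimax rate drops to $\tilde\Theta(w\sqrt T)$. Both lower bounds use smooth losses, and neither upper bound needs smoothness. We also show that an adaptive adversary forces regret $\Omega(T^{5/6})$ on the blocked algorithm of Hazan and Minasyan, already in dimension one.

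## 1 Introduction

On many decision sets, linear optimization is much cheaper than projection. With one linear optimization per round, Online Frank-Wolfe has regret $O(T^{3/4})$ (Hazan and Kale, 2012). This is now known to be optimal when the set is unrestricted.

Hazan and Minasyan (2020) go below $T^{3/4}$ for smooth losses by averaging samples of Follow-the-Perturbed-Leader (FPL; Kalai and Vempala, 2005). They obtain regret $T^{2/3}$, or $\varepsilon^{-3}$ oracle calls for average regret $\varepsilon$, up to a factor depending on the dimension. Their paper ends by asking whether this dependence on $\varepsilon$ is tight.

In fixed dimension, cutting-plane methods simulate a projection with logarithmically many linear optimizations. A lower bound must therefore let the dimension grow. To test the FPL approach, it should keep small the quantity that FPL pays for.

**Definition 1.1.** The **Gaussian width** of a bounded set $\mathcal K\subset\mathbb R^d$ is $w(\mathcal K)=\mathbb E\sup_{x\in\mathcal K}\langle z,x\rangle$, where $z\sim N(0,I)$.

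A subset of the unit ball has width at most $\sqrt d$. If it is a polytope with $N$ vertices, its width is at most $\sqrt{2\log N}$ in any dimension.

### 1.1 Our Results

We determine the minimax rate as a function of the width, under two notions of feasibility.

**Theorem 1.2 (informal).** Consider $T$ rounds against an adaptive adversary, $T$ linear optimizations in total, and sets of width at most $w$, where $4\sqrt{\log T}\le w\le T^{1/4}$. The following hold both for smooth and for general convex losses.

1. If all actions must lie in the set, the optimal regret is $\tilde\Theta(w^{1/3}T^{2/3})$.
2. Otherwise, the best simultaneous bound on the regret and on the total distance to the set is $\tilde\Theta(w\sqrt T)$.

For $w\ge T^{1/4}$ both rates are $\tilde\Theta(T^{3/4})$.

| Feasibility | Width | Rate | Lower bound | Upper bound |
|---|---|---|---|---|
| Exact | unrestricted | $T^{3/4}$ | Aggarwal (2026); Weibel et al. (2026) | Hazan and Kale (2012) |
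| Exact | $w\le T^{1/4}$ | $w^{1/3}T^{2/3}$ | **Theorem 3.1** | Proposition 3.4 |
| Approximate | $w\le T^{1/4}$ | $w\sqrt T$ | **Theorem 3.2** | **Theorem 3.3** |

*Table 1: Minimax rates with $T$ linear optimizations, up to logarithmic factors.*

The first lower bound covers any number of calls per round. For $\beta$-smooth losses with $\beta\le1$, it shows that the $\beta\sqrt T$ calls per round with which Sampled FPL reaches regret $\sqrt T$ are necessary for every feasible algorithm.

**Techniques.** Both lower bounds force the player to collect about $\varepsilon^{-2}$ new vertices in each of many phases. They differ in how many phases fit into a set of width $w$.

1. A feasible player is confined to the convex hull of the vertices it has seen. The phases can then share one simplex, and about $w/\varepsilon$ of them fit.
2. A general player can subtract vertices from one another. To defeat this, every vertex gets its own hidden direction, and only about $w^2$ phases fit.

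The matching algorithm for the second bound exploits such subtractions. It rests on two tools. The first is that a randomly perturbed point can be projected onto the set with polylogarithmically many linear optimizations in expectation. The second is a dyadic variant of FPL whose regret bound has a negative term at every time scale. These terms pay for the variance of estimating differences between iterates.

**Paper structure.** Section 2 fixes the model and Section 3 states the theorems. Sections 4 and 5 treat exact and approximate feasibility. The projection lemma and the remaining proofs are in the appendix.

### 1.2 Related Work

**Lower bounds for projection-free learning.** Sinha (2026) proves an $\Omega(T^{3/4})$ bound for deterministic players. Weibel et al. (2026) prove it for randomized players and linear losses, with a cap on the calls in each round and dimension of order $T^{7/2}$.

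The closest work is Aggarwal (2026). For feasible players with $T$ calls in total, it gives $\Omega(T^{3/4})$ for non-smooth losses and $\Omega(T^{2/3})$ for smooth losses, on the product of a cube and a simplex. Section 4 takes this product and the convex hull lemma from that paper. We shrink the cube and add an adaptive penalty, which makes each phase as expensive under smooth losses as under non-smooth ones. The earlier bounds for general randomized players hold for oblivious adversaries, but their sets have width polynomial in $T$.

**Perturbation methods.** The smoothing analysis of Gaussian FPL is due to Abernethy et al. (2014). Hazan and Minasyan (2020) analyze Sampled FPL and derive from it a blocked algorithm, OSPF. The January 2020 version of their paper works in the adaptive model throughout. Wan et al. (2022) remark that the guarantee for OSPF needs an oblivious adversary. Proposition 4.2 shows that the guarantee is false without that assumption.

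**Approximate feasibility.** Mahdavi et al. (2012) trade regret against cumulative violation of explicitly given constraints. Garber and Kretzu (2022) use infeasible projections built from linear optimization and obtain $T^{3/4}$ rates.

**Borrowed tools.** Hiding an instance in a random frame follows Woodworth and Srebro (2016) and Weibel et al. (2026). Our projection routine implements a local linear optimization step, in the sense of Garber and Hazan (2013), through a random sketch, in the spirit of Pilanci and Wainwright (2016). Summing estimates along a dyadic tree is familiar from private and robust streaming (Dwork et al., 2010; Woodruff and Zhou, 2021). Proposition 3.4 combines recursive variance reduction (Cutkosky and Orabona, 2019) with Gaussian reweighting (Carmon et al., 2023).

## 2 Problem Setting

Norms are Euclidean, $\mathbb B$ is the unit ball of $\mathbb R^d$, and $T\ge2$. We write $g_{1:t}=g_1+\dots+g_t$ and $a_+=\max\{a,0\}$.

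**Assumption 2.1.** The set $\mathcal K\subseteq\mathbb B$ is nonempty, convex and compact, and $w(\mathcal K)\le w$ for a given $w\ge1$.

**Assumption 2.2.** Each loss $f_t:\mathbb B\to\mathbb R$ is convex and has a subgradient of norm at most $1$ at every point.

A loss is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

**Linear optimization oracle.** The player knows $d,T,w$ and, when relevant, $\beta$. It accesses $\mathcal K$ through a fixed measurable map
$$\mathcal O(y)\in\arg\max_{x\in\mathcal K}\langle y,x\rangle .$$
We write $\mathcal M(y)=\langle y,\mathcal O(y)\rangle$ for the support function and $\Pi$ for the projection onto $\mathcal K$. A player has *budget* $Q$ if it never makes more than $Q$ calls in total. It may randomize, schedule its calls freely, and use unlimited computation.

**The game.** In round $t$ the player makes its calls and picks $x_t\in\mathbb B$. Simultaneously the adversary picks $f_t$, knowing everything that happened in earlier rounds, including the oracle calls. Then $f_t$ is revealed in full. The regret and the violation are
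$$\mathcal R_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x),\qquad \mathcal V_T=\sum_{t=1}^T\operatorname{dist}(x_t,\mathcal K).$$
A player is *feasible* if $\mathcal V_T=0$ almost surely for every admissible set, oracle and adversary.

Sampled FPL plays the average of $m$ independent perturbed leaders in each round. With Gaussian perturbations and $\beta$-smooth losses, the argument of Hazan and Minasyan gives
$$\mathbb E\,\mathcal R_T\le\sqrt{2wT}+\frac{\beta T}{m}.\tag{2.1}$$
The derivation is recalled in Appendix B.

## 3 Main Theorems

Throughout, $c>0$ and the constants in $O(\cdot)$ are absolute.

**Theorem 3.1.** Let $w\ge4\sqrt{\log T}$, $0<\beta\le1$ and $m\ge1$. For every feasible player with budget $mT$, there are an admissible set, an oracle and an adversary with $\beta$-smooth losses such that
$$\mathbb E\,\mathcal R_T\ \ge\ c\min\Big\{\frac{\beta T}{m},\ \Big(\frac wm\Big)^{1/3}T^{2/3},\ \frac{T^{3/4}}{m^{1/4}}\Big\}.$$
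The adversary looks only at past actions.

**Theorem 3.2.** Let $T$ exceed an absolute constant and let $w\ge4\sqrt{\log T}$. For every player with budget $T$, there are an admissible set, an oracle and an adversary with $1$-smooth losses such that
$$\mathbb E[\mathcal R_T+2\mathcal V_T]\ \ge\ c\min\Big\{w\sqrt{T/\log T},\ T^{3/4}\Big\}.$$

The next two results, together with Online Frank-Wolfe, show that both bounds are tight for budget $T$ and $\beta=1$. This gives Theorem 1.2.

**Theorem 3.3.** Under Assumptions 2.1 and 2.2, there is a player with budget $T$ for which both $\mathbb E\,\mathcal R_T$ and $\mathbb E\,\mathcal V_T$ are at most $O(w\sqrt T\log^5T)$.

**Proposition 3.4.** Under Assumptions 2.1 and 2.2, there is a feasible player that makes one call per round and has $\mathbb E\,\mathcal R_T\le O(w^{1/3}T^{2/3}\log^{1/6}T)$.

**Remark 3.5.** Take $w=4\sqrt{\log T}$ and $\beta\le1$. Theorem 3.1 and the standard $\Omega(\sqrt T)$ bound have three consequences for feasible players.

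- If $m\ge\beta^{3/2}\sqrt T$, the first term of the minimum is the smallest. Hence (2.1) is optimal up to a factor $O(\log^{1/4}T)$.
- Regret $O(\sqrt T)$ requires $m=\Omega(\beta\sqrt T)$.
- Average regret $\varepsilon$ requires $T=\Omega(\varepsilon^{-2})$, and then $mT=\Omega(\beta\varepsilon^{-3})$. So the $\varepsilon^{-3}$ complexity of Hazan and Minasyan is tight already at logarithmic width.

## 4 The Case of Exact Feasibility

We first recall that feasibility confines the player to what it has seen. The lemma is due to Sinha (2026) for deterministic players and to Aggarwal (2026) for randomized ones. Appendix B proves the version we need.

**Lemma 4.1.** Let $\mathcal K$ be an admissible polytope whose oracle returns the first maximizing vertex in a fixed order. Let the adversary be a fixed function of the past actions. Then almost surely every action of a feasible player lies in the convex hull of the answers received so far.

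A quadratic penalty alone only forces the player to spread its weight over about $1/\varepsilon$ vertices. Our adversary also puts a linear charge on every simplex coordinate that the player has used too much. It can afford to charge $\varepsilon^{-2}$ coordinates at once.

*Proof of Theorem 3.1.* Put $Q=mT$ and
$$\varepsilon=\tfrac1{18}\min\{\beta/m,\ (w/Q)^{1/3},\ Q^{-1/4}\}.$$
We show that $\mathbb E\,\mathcal R_T=\Omega(\varepsilon T)$. If $\varepsilon<T^{-1/2}$, this follows from the usual random-sign losses on $[-1,1]$. So assume $\varepsilon\ge T^{-1/2}$, and set
$$k=\Big\lfloor\min\Big\{\frac w\varepsilon,\frac1{2\varepsilon^2}\Big\}\Big\rfloor,\qquad n=\lceil8/\varepsilon^2\rceil,\qquad B=\lfloor T/k\rfloor.$$
These choices give
$$kB\ge T/2,\qquad 36Q\varepsilon^2\le k,\qquad 18Q\varepsilon\le\beta T.\tag{4.1}$$

*The set.* With $\Delta_n$ the probability simplex, let
$$\mathcal K=\{(\varepsilon u,\ p/2):u\in[0,1]^k,\ p\in\Delta_n\},$$
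with the oracle of Lemma 4.1. Its points have squared norm at most $\varepsilon^2k+\frac14\le1$. Since $n\le9T$,
$$w(\mathcal K)\le\frac{\varepsilon k}{\sqrt{2\pi}}+\frac12\sqrt{2\log n}\le w.$$
A vertex is specified by $u\in\{0,1\}^k$ and a *label* $j\in[n]$. Write $x_t=(\varepsilon u_t,p_t/2)$.

*The adversary.* Draw $s\in\{0,1\}^k$ uniformly and define the affine functions
$$h_i(u)=\sum_{l=1}^i\frac{s_l+(1-2s_l)u_l}{i+1-l},\qquad i\in[k].$$
On the cube, the numerators equal $|u_l-s_l|$.

Play $k$ phases of $B$ rounds each, followed by zero losses. In round $t$ of phase $i$, let $S_t$ be the set of labels whose total weight over the earlier rounds of this phase exceeds $\varepsilon^2B$. Then $|S_t|\le\varepsilon^{-2}$. The loss at $x=(\varepsilon u,p/2)$ is
$$f_t(x)=\frac1{16}\Big(4\varepsilon h_i(u)+\varepsilon\sum_{j\in S_t}p_j+\beta\|p\|^2\Big).$$
As a function of $x\in\mathbb B$, it is convex and $\beta$-smooth, with gradient norm at most $\frac{\pi}{4\sqrt6}+\frac18+\frac12<1$. If an action ever leaves $\mathcal K$, the adversary switches to zero losses.

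The comparator $x^*$ with $u=s$ and uniform $p$ satisfies
$$16f_t(x^*)\le(\varepsilon^{-1}+1)/n\le\varepsilon/4.\tag{4.2}$$

*A vertex is useful in few phases.* Call a vertex *useful in phase $i$* if $h_i(u)\le\frac14$. Let $J_i$ be the set of labels of such vertices returned during phases $1,\dots,i$.

The interaction up to the end of phase $l$ is independent of $s_{l+1},\dots,s_k$. For a vertex returned in phase $l$ and for $r\ge1$,
$$h_{l+r}(u)\ge\frac1r\sum_{l'=l+1}^{l+r}|u_{l'}-s_{l'}|.$$
The right side is an average of $r$ independent fair bits. By Hoeffding's inequality, the vertex is useful in phase $l+r$ with conditional probability at most $e^{-r/8}$. Summing over all calls,
$$\mathbb E\sum_{i=1}^k|J_i|\le Q\sum_{r\ge0}e^{-r/8}\le9Q.\tag{4.3}$$

*A useful label saves little.* By Lemma 4.1, an action $x_t$ in phase $i$ is a convex combination of returned vertices. Since $h_i$ is affine and nonnegative on the cube, the vertices that are not useful carry weight at most $4h_i(u_t)$. Hence $4h_i(u_t)+\sum_{j\in J_i}p_{t,j}\ge1$, and
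$$16f_t(x_t)\ge\varepsilon-\sum_{j\in J_i\setminus S_t}\big(\varepsilon p_{t,j}-\beta p_{t,j}^2\big).$$

Fix $j\in J_i$. The rounds of the phase with $j\notin S_t$ form an initial segment. All but the last of them put total weight at most $\varepsilon^2B$ on $j$. In the last one, $\varepsilon p_{t,j}-\beta p_{t,j}^2\le\varepsilon^2/(4\beta)$. So over the whole phase, $j$ contributes at most $\varepsilon^3B+\varepsilon^2/(4\beta)$ to the subtracted sums.

Combining this with (4.2), (4.3) and then (4.1),
$$16\,\mathbb E\,\mathcal R_T\ge\frac34\varepsilon kB-9Q\varepsilon^3B-\frac{9Q\varepsilon^2}{4\beta}\ge\frac14\varepsilon kB\ge\frac{\varepsilon T}8.$$
Some fixed $s$ does at least as well for the adversary as the average. ∎

### 4.1 Blocking Against an Adaptive Adversary

Sampled FPL gains from smoothness because the sampling error has mean zero given the current loss. OSPF (Algorithm 2 of Hazan and Minasyan) averages $k$ perturbed leaders in each round divisible by $k$, and repeats that action for the next $k-1$ rounds. In those rounds an adaptive adversary already knows the sampling error.

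**Proposition 4.2.** Let $\mathcal K=[-1,1]$, and let $k$ divide $T$ with $2\le k\le T/2$. For every perturbation parameter, an adaptive adversary with linear losses forces $\mathbb E\,\mathcal R_T\ge T/(24\sqrt k)$ on OSPF. For the prescribed $k=T^{1/3}$, this is $T^{5/6}/24$.

*Proof.* Let $f_t(x)=\operatorname{sign}(x_{t-1})\,x$ if $t>k$ and $k\nmid t$, and let $f_t=0$ otherwise. The comparator $0$ has zero loss. In each of $T/k-1$ blocks the player loses $(k-1)|X|$, where $X$ is its action in that block.

Given the past, $X$ is an average of $k$ i.i.d. signs with some mean $\mu$. Thus $\|X\|_{L^2}^2=\mu^2+(1-\mu^2)/k\ge\max\{\mu^2,1/k\}$. Also $\mathbb E(X-\mu)^4\le(4k+3k(k-1))/k^4\le4/k^2$, so
$$\|X\|_{L^4}\le|\mu|+\sqrt{2/k}\le(1+\sqrt2)\|X\|_{L^2}.$$
Hölder's inequality gives $\mathbb E|X|\ge\|X\|_{L^2}^3/\|X\|_{L^4}^2\ge1/(6\sqrt k)$. Finally, $(k-1)(T/k-1)\ge T/4$. ∎

This example does not affect the unblocked bound (2.1), or the guarantee for OSPF against oblivious adversaries.

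## 5 The Case of Approximate Feasibility

### 5.1 The Lower Bound

A player that may leave the set can move along any direction that the losses reward. We therefore give each rewarded direction a hidden twin. All points of the set have equal coordinates along the two, so moving along the visible one alone is paid for in violation.

*Proof of Theorem 3.2.* Assume $T\ge640$, and set
$$k=\Big\lfloor\min\Big\{\frac{w^2}{12\log T},\frac{\sqrt T}2\Big\}\Big\rfloor,\qquad\varepsilon^2=\frac k{640T},\qquad N=\frac{4T}k=\frac1{160\varepsilon^2},\qquad q=T^4,\qquad n=T^2.$$
Then $k\ge1$, $k\varepsilon^2\le1/2560$ and $n\ge\varepsilon^{-2}$.

*The set.* For a large $d$ chosen below, draw a uniformly random orthonormal family in $\mathbb R^d$. It consists of vectors $e_{i,r},e'_{i,r}$ for $(i,r)\in[k]\times[q]$, and vectors $\xi_a$ for $a=(\sigma,j)\in[q]^k\times[n]$. Let $\mathcal K$ be the convex hull of the points
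$$v_a=\varepsilon\sum_{i=1}^k(e_{i,\sigma_i}+e'_{i,\sigma_i})+\frac12\xi_a .$$
The oracle returns the first maximizing vertex in a fixed order of the indices. There are at most $T^{6k}$ vertices, each of norm at most $1$. Hence $w(\mathcal K)\le\sqrt{12k\log T}\le w$.

*The adversary.* Draw $s\in[q]^k$ uniformly. Play $k$ phases of $\lfloor T/k\rfloor$ rounds, followed by zero losses. In phase $i$, abbreviate $e=e_{i,s_i}$ and $e'=e'_{i,s_i}$.

For a round $t$ of this phase, let $I_t$ be the set of indices $a$ with $\sigma_i=s_i$ returned during the phase, up to and including round $t$. Let $I_t^-$ be the corresponding set before round $t$. If $|I_t^-|>N$, put $f_t=0$. Otherwise put
$$f_t(x)=\frac12\langle g_t,x\rangle+8\varepsilon\|x\|^2,\qquad g_t=-e+2\varepsilon\sum_{a\in I_t^-}(2\varepsilon e'+\xi_a).$$
Here $\|g_t\|^2\le1+16\varepsilon^4N^2+4\varepsilon^2N<1.03$ and $16\varepsilon<\frac13$. So the losses satisfy Assumption 2.2 and are $1$-smooth.

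Let $x^*=\frac1n\sum_jv_{(s,j)}$. In a round with nonzero loss,
$$2f_t(x^*)\le-\varepsilon+5\varepsilon^3N+16\varepsilon\Big(2k\varepsilon^2+\frac1{4n}\Big)\le-\varepsilon+\frac\varepsilon{16}.\tag{5.1}$$
Every $x\in\mathcal K$ has nonnegative coordinates in the family and satisfies $\langle e,x\rangle\le\varepsilon$, so $2f_t(x)\ge-\varepsilon$. Thus in every round
$$2f_t(x)-2f_t(x^*)\ge-\varepsilon/16\qquad\text{for all }x\in\mathcal K.\tag{5.2}$$

*Quiet rounds.* Call a round of a phase *quiet* if it contains at most $8$ calls and its phase contains at most $N$ calls. At most $k/4$ phases have more than $N$ calls, and at most $T/8$ rounds have more than $8$. The phases cover at least $T/2$ rounds, so at least $3T/8-T/8=T/4$ rounds are quiet.

Define
$$\zeta_t=e'-2\varepsilon\sum_{a\in I_t}\xi_a .$$
In a quiet round, $\|\zeta_t\|\le2$ and
$$g_t+\zeta_t=(e'-e)+4\varepsilon^2|I_t^-|\,e'-2\varepsilon\sum_{a\in I_t\setminus I_t^-}\xi_a .$$
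For $x\in\mathcal K$ we have $\langle e'-e,x\rangle=0$ and $\langle e',x\rangle\ge0$. Therefore
$$2f_t(x)+\langle\zeta_t,x\rangle\ge-2\sqrt8\,\varepsilon\|x\|+16\varepsilon\|x\|^2\ge-\varepsilon/2.\tag{5.3}$$

Take $x=\Pi(x_t)$. Use (5.1) and (5.3) in quiet rounds and (5.2) in the others. Replacing $\Pi(x_t)$ by $x_t$ changes each of $f_t$ and $\frac12\langle\zeta_t,\cdot\rangle$ by at most $\operatorname{dist}(x_t,\mathcal K)$. This yields
$$\mathcal R_T+2\mathcal V_T\ge\frac{\varepsilon T}{32}-\frac12\sum_{t\text{ quiet}}|\langle\zeta_t,x_t\rangle|.\tag{5.4}$$

*The direction $\zeta_t$ is hidden.* Let $\mathcal E$ be the event that, for every $i$, no index returned before phase $i$ has $\sigma_i=s_i$. The interaction before phase $i$ is independent of $s_i$, so $\mathbb P(\mathcal E^c)\le kT/q\le T^{-2}$.

On $\mathcal E$, the vector $\zeta_t$ is orthogonal to every vector revealed before $x_t$ is chosen:

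- A returned vertex with $\sigma_i=s_i$ has its index in $I_t$, so $\langle\zeta_t,v_a\rangle=\varepsilon-\varepsilon=0$. Any other returned vertex shares no coordinate with $\zeta_t$.
- An earlier loss vector of the same phase is a combination of $e$ and of vectors $2\varepsilon e'+\xi_a$ with $a\in I_t$. Each of these is orthogonal to $\zeta_t$.
- A loss vector of an earlier phase shares no coordinate with $\zeta_t$.

The oracle's choice of vertex could still leak information, and we handle this by a union bound. Fix the player's random seed and a round $t$. A *script* consists of a value of $s$ and a list of at most $T$ returned indices with their rounds, up to round $t$, consistent with $\mathcal E$. The number of scripts does not depend on $d$.

For a fixed script, feed the player the prescribed vertices and losses. Let $x$ be its action in round $t$, or $0$ if its calls do not fit the script. Then $x$ is a function of at most $2T$ fixed linear combinations of the random family. The script's $\zeta_t$ is another fixed combination, orthogonal to these. Conditionally on them, its direction is uniform in their orthogonal complement. Hence
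$$\mathbb E\,\frac{|\langle\zeta_t,x\rangle|}{\|\zeta_t\|}\le\frac1{\sqrt{d-2T}}.$$

On $\mathcal E$ the real run follows some script. Sum over rounds and scripts, and take $d$ large. Then $\mathcal E$ contributes at most $1$ to the expectation of the sum in (5.4). The event $\mathcal E^c$ contributes at most $2T\cdot T^{-2}\le1$. Thus
$$\mathbb E[\mathcal R_T+2\mathcal V_T]\ge\frac1{32}\sqrt{\frac{kT}{640}}-1.$$
Fixing a family and a value of $s$ that attain at least this average proves the theorem. ∎

### 5.2 A Matching Algorithm via Difference Estimation

The algorithm uses projections, but only of freshly perturbed points. The following lemma, proved in Appendix A, shows that these are cheap.

**Lemma 5.1 (projection lemma).** Let Assumption 2.1 hold and let $0<\delta<1$. There is a randomized procedure $\tilde\Pi$ that, on any input $p$, returns a point within distance $\delta$ of $\Pi(p)$ using $O(\delta^{-2}\log^2(2w/\delta))$ oracle calls. If $p=y+wz$ with $y$ fixed and $z\sim N(0,I)$, its expected number of calls is $O(\log^4(2w/\delta))$.

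Define
$$H(p)=\max_{x\in\mathcal K}\big\{\langle p,x\rangle-\tfrac12\|x\|^2\big\},\qquad\Psi(y)=\mathbb E\,H(y+wz).$$
The function $H$ is convex with $1$-Lipschitz gradient $\Pi$. Hence $\nabla\Psi(y)=\mathbb E\,\Pi(y+wz)\in\mathcal K$. Moreover, $\Psi(0)\le w^2$ and $\Psi\ge H\ge\mathcal M-\frac12$. Averaging the co-coercivity inequality for $H$ gives
$$\mathbb E\|\Pi(y+wz)-\Pi(y'+wz)\|^2\le2\big(\Psi(y')-\Psi(y)-\langle\nabla\Psi(y),y'-y\rangle\big).\tag{5.5}$$

We first treat linear losses $\langle g_t,\cdot\rangle$ with $\|g_t\|\le1$, where $g_t$ may be chosen *after* seeing $x_t$. This stronger model is what makes blocking safe later. Assume $w^2\le T$, and put
$$L=\lfloor\log_2T\rfloor+1,\qquad A=L(w^2+1),\qquad\delta=(LT)^{-1/2},\qquad\eta_0=\sqrt{\frac A{96LT}}.$$
Let $\nu(t)$ be the largest $\nu$ such that $2^\nu$ divides $t$.

> **Algorithm 1: one epoch of Dyadic FPL, with step size $\eta$**
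>
> Set $y_0=0$. Let $\tilde x_0$ be the average of $\tilde\Pi(wz)$ over $T$ independent standard Gaussians $z$.
>
> For $t=1,2,\dots$, with $\nu=\nu(t)$:
>
> 1. Play the point $x_t$ of $\mathbb B$ nearest to $\tilde x_{t-1}$, and observe $g_t$.
> 2. Set $y_t=\frac1{\nu+1}\big(\sum_{\ell=0}^{\nu}y_{t-2^\ell}-\eta g_t\big)$.
> 3. Compute $R_t=\sum_{r\le t}\langle g_r,x_r\rangle+\mathcal M(-g_{1:t})$. End the epoch if $\eta R_t\le-8A$ or the game is over.
> 4. Draw fresh standard Gaussians $z_1,\dots,z_{2^\nu}$, and set
> $$\tilde x_t=\tilde x_{t-2^\nu}+2^{-\nu}\sum_{j=1}^{2^\nu}\big[\tilde\Pi(y_t+wz_j)-\tilde\Pi(y_{t-2^\nu}+wz_j)\big].$$

The subtraction in step 4 is the only source of infeasibility.

**Lemma 5.2.** Let $\eta\le\eta_0$, and let $\tau\le T$ be the length of the epoch. Then
$$\mathbb E\,(R_\tau)_+\le\frac{4A}\eta,\qquad\mathbb E\sum_{t\le\tau}\operatorname{dist}(x_t,\mathcal K)^2\le672LA.$$

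*Proof.* Let $\hat x_t=\nabla\Psi(y_t)\in\mathcal K$. For $\ell\le\nu(t)$, define the Bregman divergence
$$D_{t,\ell}=\Psi(y_{t-2^\ell})-\Psi(y_t)+\langle\hat x_t,y_t-y_{t-2^\ell}\rangle\ge0.$$
Put
$$S=\sum_{t\le\tau}\sum_{\ell\le\nu(t)}D_{t,\ell},\qquad Z=\sum_{t\le\tau}\|x_t-\hat x_t\|^2.$$

*The divergences reduce the regret.* Step 2 says that $-\eta g_t=\sum_{\ell\le\nu(t)}(y_t-y_{t-2^\ell})$. For each $\ell$, the terms with $2^\ell\mid t$ telescope. With $\tau_\ell=2^\ell\lfloor\tau/2^\ell\rfloor$, we get
$$-\eta g_{1:\tau}=\sum_{\ell=0}^{L-1}y_{\tau_\ell},\qquad-\eta\sum_{t\le\tau}\langle g_t,\hat x_t\rangle=\sum_{\ell=0}^{L-1}\big(\Psi(y_{\tau_\ell})-\Psi(0)\big)+S.$$
By the bounds on $\Psi$ and the subadditivity of $\mathcal M$, the last expression is at least $\eta\mathcal M(-g_{1:\tau})-A+S$. Now use $\eta a\le a^2/(384L)+96L\eta^2$ and $96L\eta^2T\le A$ to obtain
$$\eta R_\tau\le A-S+\eta\sum_{t\le\tau}\|x_t-\hat x_t\|\le2A-S+\frac Z{384L}.\tag{5.6}$$

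*The divergences bound the estimation error.* Let $\Delta_0=\tilde x_0-\hat x_0$. For $r\ge1$, let
$$\Delta_r=(\tilde x_r-\tilde x_{r'})-(\hat x_r-\hat x_{r'}),\qquad r'=r-2^{\nu(r)}.$$
Then $\mathbb E\|\Delta_0\|^2\le2/T+2\delta^2\le4/T$. Condition on everything before step 4 of round $r$, which determines whether $r<\tau$. By (5.5),
$$\mathbb E\big[\|\Delta_r\|^2\mid\text{past}\big]\le4\cdot2^{-\nu(r)}D_{r,\nu(r)}+8\delta^2.$$

The error $\tilde x_t-\hat x_t$ is the sum of $\Delta_0$ and at most $L$ further terms $\Delta_r$. The term $\Delta_r$ occurs only if $r\le t<r+2^{\nu(r)}$. By Cauchy-Schwarz and $\sum_{r\le T}2^{\nu(r)}\le LT$,
$$\mathbb E\sum_{t=0}^{\tau-1}\|\tilde x_t-\hat x_t\|^2\le(L+1)\,\mathbb E\Big[T\|\Delta_0\|^2+\sum_{r=1}^{\tau-1}2^{\nu(r)}\|\Delta_r\|^2\Big]\le(L+1)(4\,\mathbb ES+12).$$
Also $\|x_t-\hat x_{t-1}\|\le\|\tilde x_{t-1}-\hat x_{t-1}\|$, and $\|\hat x_t-\hat x_{t-1}\|^2\le2D_{t,0}$ by (5.5) and Jensen's inequality. Hence
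$$\mathbb EZ\le2(L+1)(4\,\mathbb ES+12)+4\,\mathbb ES\le48L(\mathbb ES+1).\tag{5.7}$$

*The stopping rule bounds the divergences.* The quantity $R_t$ changes by at most $2$ per round, and $2\eta\le A$. So $\eta R_\tau\ge-9A$. Taking expectations in (5.6) and using (5.7) gives
$$\mathbb ES\le11A+\tfrac18(\mathbb ES+1).$$
Since $S$ is bounded and $A\ge2$, it follows that $\mathbb ES+1\le14A$.

Now (5.7) gives $\mathbb EZ\le672LA$, which proves the second claim. Dropping $-S$ from (5.6) gives $\eta\,\mathbb E(R_\tau)_+\le2A+\frac{14}8A\le4A$. ∎

*Proof of Theorem 3.3.* We stay with linear losses and $w^2\le T$ until the last step. Run epochs $j=0,1,\dots$ with step sizes $\eta_j=2^{-j}\eta_0$. Lemma 5.2 applies to each epoch conditionally on its past.

*Regret.* The total regret is at most the sum of the epoch regrets. If epoch $j+1$ starts, then epoch $j$ had regret at most $-8A/\eta_j=-4A/\eta_{j+1}$. This cancels the conditional expectation of the positive part of the regret of epoch $j+1$. So the expected total is at most $4A/\eta_0=O(Lw\sqrt T)$.

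*Violation.* Epoch $j$ can end early only if $2T\eta_j\ge8A$, so there are at most $L+1$ epochs. The expected sum of squared distances is therefore $O(L^3w^2)$. By Cauchy-Schwarz, $\mathbb E\,\mathcal V_T=O(L^{3/2}w\sqrt T)$.

*Oracle calls.* Step 3 takes one call per round. Over all epochs, Algorithm 1 draws at most $n=O(L^2T)$ perturbations $z$, and each is used in at most two projections. By Lemma 5.1, the calls spent on one perturbation have conditional mean at most $P=O(L^4)$ and never exceed $N=O(L^3T)$.

Let $X$ be the total of these calls. Since $e^a\le1+2a$ on $[0,1]$, we have $\mathbb Ee^{X/N}\le e^{2nP/N}$. So with probability at least $1-1/T$,
$$X\le2nP+N\log T=O(L^6T).$$
If this limit would be exceeded, play $0$ for the rest of the game. This adds $O(1)$ to the expected regret and violation.

*Blocking.* For general convex losses, group the rounds into blocks of length $b=\lceil CL^6\rceil$, with $C$ a large constant. If $w^2>T/b$, the theorem is trivial. Otherwise run the above player with horizon $\lceil T/b\rceil$. Repeat each action throughout its block, and feed back the sum of the block's subgradients divided by $b$. This is allowed because $g_t$ may depend on $x_t$.

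The number of calls is now at most $T$. By convexity, the expected regret and violation are at most $b\cdot O(L^{3/2}w\sqrt{T/b})=O(w\sqrt T\log^5T)$. ∎

## 6 Discussion

Against an adaptive adversary, the exponent $2/3$ of Hazan and Minasyan cannot be improved by any feasible player, even on sets of logarithmic width. With $T$ oracle calls, constant smoothness does not change the minimax rate. Relaxing feasibility does: allowing an average distance of $\tilde O(w/\sqrt T)$ from the set lowers the exponent to $1/2$, and the resulting linear dependence on $w$ is optimal.

Both lower bounds use adaptivity and growing dimension. They make no claim about oblivious smooth losses or about a fixed dimension. Theorem 3.3 counts only oracle calls, and its player, like OSPF, makes them in bursts. We do not know whether a practical algorithm attains the same rate with exactly one call in every round.

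## A Proof of the projection lemma

We use two published results.

**Proposition A.1** (Gordon, 1988, with Gaussian concentration). Let $\Gamma$ be a $k\times d$ matrix of independent standard Gaussians, and let $U$ be a nonempty closed subset of the unit sphere. For every $t\ge0$, with probability at least $1-e^{-t^2/2}$,
$$\min_{u\in U}\|\Gamma u\|\ge\sqrt{k-1}-w(U)-t.$$

**Proposition A.2** (center of gravity method; Bubeck, 2015, Theorem 2.1). Let $\chi$ be continuous and concave on a convex body in $\mathbb R^k$, with $\max\chi-\min\chi\le V$. After $n$ queries for a value and a supergradient, the best value found by the center of gravity method is at least $\max\chi-V(1-1/e)^{n/k}$.

For an input $p$, write $F(x)=\frac12\|x\|^2-\langle p,x\rangle$ and $x^*=\Pi(p)$. Define
$$h(x)=F(x)-F(x^*)=\langle\nabla F(x^*),x-x^*\rangle+\tfrac12\|x-x^*\|^2.$$
Both terms on the right are nonnegative on $\mathcal K$. Let $\mathcal K_R=\{x\in\mathcal K:h(x)\le R^2\}$. The perturbation makes these level sets thin.

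**Lemma A.3.** If $p=y+wz$, then $\mathbb P\big(w(\mathcal K_R)\ge R\sqrt\lambda\big)\le2/\lambda$ for all $R,\lambda>0$.

*Proof.* Let $s=2R/\sqrt\lambda$, let $z'$ be an independent standard Gaussian, and put
$$\psi(p)=\mathbb E_{z'}H(p+sz')-H(p).$$
Jensen's inequality gives $\psi\ge0$. Restricting the maximum that defines $H(p+sz')$ to $\mathcal K_R$ gives $\psi(p)\ge s\,w(\mathcal K_R)-R^2$. So the event in the lemma implies $\psi(p)\ge R^2$.

The vector $wz+sz'$ has the law of $\sqrt{w^2+s^2}\,z$, and $H(p+a)\le H(p)+\mathcal M(a)$ for every $a$. Hence
$$\mathbb E\,\psi(p)\le\big(\sqrt{w^2+s^2}-w\big)\,w(\mathcal K)\le s^2/2.$$
Markov's inequality finishes the proof. ∎

*Proof of Lemma 5.1.* The procedure is a sequence of attempts, each with an integer parameter $k\ge8$.

*One attempt.* Start from $x=\mathcal O(p)$ and $r=1$. The invariant $h(x)\le r^2/2$ holds initially, and it implies $\|x-x^*\|\le r$. Put $\gamma=1/1296$. While $r>\delta^2/6$, repeat the following steps.

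1. Draw a $k\times d$ matrix $G$ with independent $N(0,1/k)$ entries, and define
$$\phi(v)=\langle\nabla F(x),v-x\rangle+4r\big(\|G(v-x)\|-2r\big)_+.$$
2. Compute an approximate minimizer $v\in\mathcal K$ of $\phi$, as described below.
3. Replace $x$ by $x+\gamma(v-x)$, and $r^2$ by $(1-\gamma/2)r^2$.

There are $O(\log(2/\delta))$ iterations, and the values of $r$ are deterministic.

At the end, one call computes the gap $\max_{v\in\mathcal K}\langle\nabla F(x),x-v\rangle$. Accept $x$ if the gap is at most $\delta^2/2$. The gap is at least $h(x)$, so an accepted point is always within $\delta$ of $x^*$. Conversely, if the invariant holds at the end, the gap is at most $h(x)+2\|x-x^*\|\le3r\le\delta^2/2$, and $x$ is accepted.

*Three likely events.* Consider an iteration at whose start the invariant holds, and let $R=17r$. We need:

- (E1) $\|G(x^*-x)\|\le2r$.
- (E2) $\|G(v-x^*)\|\ge R/2$ for all $v\in\mathcal K_R$ with $\|v-x^*\|=R$.
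- (E3) $\|G(v-x)\|\le2wk^{3/2}$ for all $v\in\mathcal K$.

By Chebyshev's inequality, (E1) fails with probability at most $1/k$.

By Lemma A.3, $w(\mathcal K_R)\le R\sqrt k/4$ except with probability $32/k$ over $z$. When this holds, Proposition A.1 with $t=\sqrt k/8$ shows that (E2) fails with probability at most $e^{-k/128}$.

Summing over the rows of $G$ gives $\mathbb E\sup_{v\in\mathcal K}\|G(v-x)\|\le2w\sqrt k$. So (E3) fails with probability at most $1/k$.

*Minimizing $\phi$.* We have $\phi(v)=\max_{\|\theta\|\le1}\Lambda(v,\theta)$, where $\theta\in\mathbb R^k$ and
$$\Lambda(v,\theta)=\langle\nabla F(x)+4rG^\top\theta,\ v-x\rangle-8r^2\|\theta\|.$$
One oracle call gives the value and a supergradient of the concave function $\chi(\theta)=\min_{v\in\mathcal K}\Lambda(v,\theta)$. Under (E3), $\chi$ varies by at most $V=32wk^{3/2}$ on the unit ball. Run the center of gravity method for $O(k\log(kw/\delta))$ queries, enough to make the error in Proposition A.2 at most $r^2/8$ for this $V$.

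Let $\mathcal K'$ be the convex hull of the answers, and let $v$ minimize $\phi$ over $\mathcal K'$. This takes no further calls. Define $\chi'$ like $\chi$, with $\mathcal K'$ in place of $\mathcal K$. All observed values and supergradients are also valid for $\chi'$, and under (E3) it too varies by at most $V$. Apply Proposition A.2 to $\chi'$ and use the minimax theorem:
$$\phi(v)=\max\chi'\le(\text{best observed value})+\frac{r^2}8\le\max\chi+\frac{r^2}8=\min_{\mathcal K}\phi+\frac{r^2}8.\tag{A.1}$$

*The invariant is preserved.* Assume (E1)–(E3). By (E1),
$$\phi(x^*)=\langle\nabla F(x),x^*-x\rangle\le-h(x).$$

We claim that $\|v-x^*\|\le R$. Suppose not, and let $x^*+u$ be the point of the segment $[x^*,v]$ with $\|u\|=R$. By convexity and (A.1), $\phi(x^*+u)\le\phi(x^*)+r^2/8$. Using $\nabla F(x)=\nabla F(x^*)+(x-x^*)$ and (E1), this gives
$$\langle\nabla F(x^*),u\rangle+4r\big(\|Gu\|-4r\big)_+\le rR+r^2/8.$$
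Both terms on the left are nonnegative. The bound on the first gives $h(x^*+u)\le rR+r^2/8+R^2/2\le R^2$, so (E2) applies and $\|Gu\|\ge R/2$. The bound on the second then gives $2rR-16r^2\le rR+r^2/8$. This is false for $R=17r$, which proves the claim.

Thus $\|v-x\|\le18r$. Also $\langle\nabla F(x),v-x\rangle\le\phi(v)\le-h(x)+r^2/8$. Therefore
$$h\big(x+\gamma(v-x)\big)\le(1-\gamma)h(x)+\frac{\gamma r^2}8+162\gamma^2r^2\le\Big(1-\frac\gamma2\Big)\frac{r^2}2.$$

*Total cost.* Put $J=\log(2w/\delta)$. An attempt with $8\le k\le\delta^{-2}$ uses $O(kJ^2)$ calls. By a union bound over its iterations, it is rejected with probability $O(J/k)$, taken over $z$ and the matrices.

Try $k=8,16,32,\dots$ while $k\le\delta^{-2}$, and stop at the first acceptance. If there is none, run Frank-Wolfe for $O(\delta^{-2})$ steps. Its error on $F$ after $n$ steps is at most $8/(n+2)$ (Jaggi, 2013, Theorem 1), so this achieves $h\le\delta^2/2$.

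The total cost is always $O(\delta^{-2}J^2)$. Each stage after the first is reached only if the preceding attempt is rejected, so every stage has expected cost $O(J^3)$. There are $O(J)$ stages. ∎

## B Miscellaneous proofs

*Proof of Lemma 4.1.* For each nonempty set $W$ of vertices, $\operatorname{conv}W$ is admissible. Give it the oracle that returns the first maximizer in $W$, and keep the same adversary. There are finitely many such instances, so for almost every seed the player is feasible on all of them.

Fix such a seed, and let $W$ be the set of answers received on $\mathcal K$ before $x_t$ is played. By induction, the run on $\operatorname{conv}W$ coincides with the run on $\mathcal K$ up to this action. Hence $x_t\in\operatorname{conv}W$. The set $W$ cannot be empty, since the same argument would then place $x_t$ in every singleton instance. ∎

*Proof of (2.1).* Let $\Phi(y)=\mathbb E\,\mathcal M(y+z)$. Then $\nabla\Phi(y)=\mathbb E\,\mathcal O(y+z)$, and $\nabla^2\Phi(y)=\mathbb E[\mathcal O(y+z)z^\top]$ has operator norm at most $1$.

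For any vectors $\|g_t\|\le1$, put $y_t=-\eta g_{1:t-1}$ and $\hat x_t=\nabla\Phi(y_t)$. Then $\Phi(y_{t+1})\le\Phi(y_t)-\eta\langle g_t,\hat x_t\rangle+\eta^2/2$. Summing, and using $\Phi(0)\le w$ and $\Phi\ge\mathcal M$, gives
$$\max_{x\in\mathcal K}\sum_{t=1}^T\langle g_t,\hat x_t-x\rangle\le\frac w\eta+\frac{\eta T}2.\tag{B.1}$$

Sampled FPL plays an average $x_t$ of $m$ independent copies of $\mathcal O(y_t+z)$, and uses $g_t=\nabla f_t(x_t)$. By smoothness,
$$\langle g_t,x_t-\hat x_t\rangle\le\langle\nabla f_t(\hat x_t),x_t-\hat x_t\rangle+\beta\|x_t-\hat x_t\|^2.$$
The right side has expectation at most $\beta/m$. Take $\eta=\sqrt{2w/T}$. ∎

*Proof of Proposition 3.4.* Let $\kappa=1+2\sqrt{\log T}$, $a=(w\kappa/T)^{2/3}$ and $\eta=a/\kappa$. We may assume $a<1$, since otherwise the bound is trivial. Let $g_t$ be a subgradient of $f_t$ at $x_t$ with norm at most $1$, and define $y_t,\hat x_t$ as in the preceding proof.

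Start from $x_1=\mathcal O(0)$. After round $t$, draw a fresh standard Gaussian $z$ and set
$$v=\mathcal O(y_{t+1}+z),\qquad\rho=\exp\big(\eta\langle g_t,z\rangle-\tfrac12\eta^2\|g_t\|^2\big),$$
$$\gamma=1-(1-a)\rho,\qquad x_{t+1}=x_t+\gamma_+(v-x_t).$$
Since $\gamma_+\in[0,1]$, the player is feasible.

Condition on the past, including $g_t$. Reweighting by $\rho$ shifts the mean of $z$ to $\eta g_t$. Hence $\mathbb E\gamma=a$ and $\mathbb E[\gamma v]=\hat x_{t+1}-(1-a)\hat x_t$.

Put $s=\eta\|g_t\|$. Under the reweighted law, $\log\rho\sim N(s^2/2,s^2)$. Therefore
$$\mathbb E(-\gamma)_+\le\mathbb E\big[\rho\,\mathbf 1\{\log\rho>a\}\big]\le e^{-(\kappa-1/2)^2/2}\le T^{-2}\le a^2.$$
Also $\mathbb E\gamma^2\le a^2+e^{s^2}-1\le3a^2$. So the errors $e_t=x_t-\hat x_t$ satisfy
$$e_{t+1}=(1-a)e_t+b_t+\xi_t,$$
where $\|b_t\|\le2a^2$ and the $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le12a^2$. Unrolling gives
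$$\mathbb E\|e_t\|\le2(1-a)^{t-1}+2a+\sqrt{12a}.$$
Together with (B.1) and convexity, this yields
$$\mathbb E\,\mathcal R_T\le\frac{w\kappa}a+\frac{aT}2+\frac2a+6T\sqrt a\le10(w\kappa)^{1/3}T^{2/3}.\qquad∎$$
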